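# An arithmetic characterization of exactly injectable gates, and freely simulable channels in the resource theory of magic

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which quantum gates can be implemented exactly and deterministically by stabilizer operations that consume an arbitrary resource state on finitely many qubits. A multiqubit unitary has such an implementation if and only if every entry of its Pauli transfer matrix is a totally real algebraic integer divided by a power of two. We prove the corresponding criterion when any finite, inverse-closed set of gates with algebraic entries is also free, and we extend it to noisy channels whose Kraus space is spanned by algebraic matrices. With no algebraicity assumption on the channel, we find a sharp threshold: every channel between qubit registers $A$ and $B$ with Kraus rank greater than $|B|(|A|-1)$ can be implemented exactly, while at each lower rank almost none can. Finally, we show that the condition on denominators disappears when all completely stabilizer-preserving channels are free. Some of those channels therefore cannot be implemented exactly by stabilizer operations with any finite magic state.

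## 1 Introduction

A recurring method in quantum information theory is to replace a channel by a state. Teleportation simulation [BDSW96] does so in order to bound communication rates, and gate teleportation [GC99] does so in order to compute fault-tolerantly. Kaur and Wilde [KW18] formulated the idea for an arbitrary resource theory. They called a channel $\mathcal N$ *$\nu$-freely-simulable* if $\mathcal N(\rho)=\mathcal F(\rho\otimes\nu)$ for a free channel $\mathcal F$, and they showed that $\nu$ then limits what any adaptive protocol can extract from $\mathcal N$. Their definition raises a prior question: which channels have such a simulation for some finite-dimensional $\nu$?

In entanglement theory every finite-dimensional channel does, by teleportation. When the free channels are stabilizer operations, the question asks for the full reach of magic-state injection [BK05].

Several sufficient conditions are known. Gates in the Clifford hierarchy can be injected [GC99], and phase kickback gives rotations by rational multiples of $\pi$ [KSV02]. The closest earlier work is the theory of catalytic embeddings [ACG+23]. For suitable rings of algebraic numbers, it reduces the implementation of gates to finding one normal matrix with a prescribed eigenvalue, and it relates Galois conjugate gates to orthogonal catalysts. A related result in number theory is that every totally real algebraic integer is an eigenvalue of a symmetric integer matrix [Est92].

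In the other direction, a fixed circuit can be programmed to perform only finitely many unitaries [NC97], and it cannot perform the whole family of amplitude damping channels [HZB02]. Arithmetic constraints are known for Clifford+$T$ circuits [GS13] and for conversions from particular magic states [BCHK20]. Impossibility for almost every unitary was recently proved in the different setting of non-local computation [FGMS26]. To our knowledge, no earlier criterion says whether a given gate can be injected when both the circuit and the state may be chosen freely.

We obtain the following results. All concern qubit systems and simulations that have zero error and a bounded number of steps.

1. We characterize the unitaries that stabilizer operations can simulate (Theorem 8). The entries of the Pauli transfer matrix must be totally real algebraic integers divided by powers of two, and this is sufficient. For example, the rotation by $\arccos(3/4)$ can be injected, while the rotation by $\arccos(3/5)$ cannot be injected from any state. The theorem also covers any finite, inverse-closed set of additional algebraic gates, and so it determines when one such gate set exactly simulates another with the help of resource states.

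2. We extend the characterization to channels whose Kraus space is spanned by algebraic matrices (Theorem 7). There are again just two obstructions, one from denominators and one from Galois conjugates.

3. We show that every simulable unitary can be implemented from $T$ states and a catalyst that is returned intact (Corollary 9).

4. We locate the Kraus rank above which every channel is simulable, and at or below which almost none is (Theorem 10).

5. We show that completely stabilizer-preserving channels [SC19] remove precisely the obstruction from denominators (Theorem 11). This strengthens their separation from stabilizer operations [HHG22] to one that no finite magic state can close exactly.

Section 2 gives the definitions, and Sections 3 and 4 develop the construction behind our simulations. Sections 5 and 6 prove the main theorems, Section 7 works out examples, and Section 8 treats the larger class of free channels. Appendix A contains two algebraic lemmas.

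## 2 Freely simulable channels

### 2.1 Free channels and Kraus spaces

The input $A$ and output $B$ of a channel are qubit registers of dimensions $a$ and $b$. The Pauli transfer matrix of an invertible operator $U$ on $n$ qubits is
$$
t(U)_{PQ}\equiv 2^{-n}\operatorname{Tr}\{PUQU^{-1}\},\tag{2.1}
$$
where $P,Q\in\{I,X,Y,Z\}^{\otimes n}$. It determines $U$ up to a scalar. It is real exactly when $U^\dagger U$ commutes with every $Q$, that is, when $U$ is proportional to a unitary.

Throughout, $\mathcal G$ is a set of unitaries, closed under inverses, whose transfer matrices have all their entries in one number field. The main case is $\mathcal G=\emptyset$. Any finite, inverse-closed set of gates with algebraic entries also qualifies.

**Definition 1 (Simulable channel).** A *free circuit* has a bounded number of steps. Each step prepares $|0\rangle$, applies a Clifford gate or a gate from $\mathcal G$, measures a qubit in the computational basis, or discards a qubit. Steps may depend on earlier outcomes. A *free channel* is a finite mixture of free circuits. A channel $\mathcal N$ is *simulable* if there are a free channel $\mathcal F$ and a state $\nu$ on finitely many qubits such that $\mathcal N(\rho)=\mathcal F(\rho\otimes\nu)$ for all $\rho$.

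For $\mathcal G=\emptyset$, the free channels are the stabilizer operations. Mixtures, compositions, and tensor products of simulable channels are simulable. So is the gate $T=\operatorname{diag}(1,e^{i\pi/4})$, with the $T$ state $T|+\rangle$ as its resource [BK05].

The *Kraus space* of a channel is the span of its Kraus operators, and the dimension of this space is the *Kraus rank*. If $A_1,\dots,A_J$ span a space $\mathcal K$, then the channels with Kraus space $\mathcal K$ are exactly the maps
$$
\rho\mapsto\sum_{j,l}\Gamma_{lj}A_j\rho A_l^\dagger,\qquad \Gamma>0,\qquad \sum_{j,l}\Gamma_{lj}A_l^\dagger A_j=I.\tag{2.2}
$$
The $A_j$ need not be linearly independent.

**Lemma 2.** *Suppose that every channel with Kraus space $\mathcal K$ is a limit of simulable channels with Kraus space $\mathcal K$. Then every channel with Kraus space $\mathcal K$ is simulable.*

**Proof.** These channels form a relatively open convex set, and the simulable ones form a dense convex subset. In finite dimensions, a convex set contains the relative interior of its closure. ∎

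### 2.2 The ring of a gate set

**Definition 3.** Let $\mathcal O\subset\mathbb R$ be the ring generated by $1/2$ and the entries of $t(G)$ for $G\in\mathcal G$. Let $\mathbb F$ be its field of fractions, and set $\mathcal R\equiv\mathcal O[i]$. A field automorphism $\sigma$ of $\mathbb C$ is *admissible* if $\sigma(i)=i$ and $\sigma(\mathcal O)\subset\mathbb R$.

A number is *integral over $\mathcal O$* if it is a root of a monic polynomial with coefficients in $\mathcal O$. Such numbers form a ring. For $\mathcal G=\emptyset$ we have $\mathcal O=\mathbb Z[1/2]$, and they are the algebraic integers divided by powers of two. An algebraic number is *totally real* if all its conjugates over $\mathbb Q$ are real.

Automorphisms act on matrices entrywise. An admissible $\sigma$ satisfies $\sigma(M^\dagger)=\sigma(M)^\dagger$ for every matrix $M$ over $\mathbb F(i)$. Every element of $\mathbb F(i)$ has a positive integer multiple in $\mathcal R$. Since the Pauli matrices form a basis over $\mathbb Z[1/2,i]$, every unitary $U$ satisfies
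$$
\operatorname{span}_{\mathbb Z[1/2,i]}\{U_{xy}\overline{U_{x'y'}}\}=\operatorname{span}_{\mathbb Z[1/2,i]}\{t(U)_{PQ}\}.\tag{2.3}
$$

We use four classical facts.

- **(F1)** Every isomorphism between countable subfields of $\mathbb C$ extends to an automorphism of $\mathbb C$. In particular, the restrictions to $\mathbb F$ of admissible automorphisms are exactly the finitely many real embeddings of $\mathbb F$.
- **(F2)** If $\sigma_1,\dots,\sigma_s$ are these embeddings, then $x\mapsto(\sigma_1x,\dots,\sigma_sx)$ maps $\mathbb F$ onto a dense subset of $\mathbb R^s$.
- **(F3)** An element of $\mathbb F$ that is positive in every real embedding is a sum of squares in $\mathbb F$ [Sie21].
- **(F4)** Every finitely generated ideal in the ring of all algebraic integers is principal.

## 3 Exact synthesis and a matrix criterion for simulation

We first show that any matrix over $\mathcal R$ can be applied exactly to its singular vectors of singular value one. The proof uses block encodings [GSLW19] and oblivious amplitude amplification [BCC+14], arranged so that all coefficients are dyadic. Linear combinations of unitaries were used for exact, postselected gate simulation in [Rud24]. For unitary matrices and $\mathcal G=\{T,T^\dagger\}$, the conclusion is the theorem of Giles and Selinger [GS13], apart from the number of ancillas.

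**Proposition 4 (Exact synthesis).** *Let $V$ be a $2^n\times2^n$ matrix over $\mathcal R$. There is a unitary circuit $W$ of Clifford, $T$, and $\mathcal G$ gates such that*
$$
W(|0\rangle\otimes x)=|0\rangle\otimes Vx\qquad\text{whenever }V^\dagger Vx=x.
$$
*The gates of $\mathcal G$ occur only within controlled versions of $GQG^\dagger$, with $Q$ a Pauli operator.*

**Proof.** Call a unitary *exact* if its controlled version has such a circuit, with work qubits that start and end in $|0\rangle$. The Pauli, Hadamard, and CNOT gates are exact, as is the scalar $i$. So is $GQG^\dagger$, because only $Q$ needs a control. Exact unitaries are closed under products, adjoints, and tensor products. Using Toffoli gates, they are also closed under forming $\sum_z|z\rangle\langle z|\otimes W_z$.

Call $M$ *encodable* if $M=(\langle0|\otimes I)W(|0\rangle\otimes I)$ for an exact $W$. Encodable matrices are closed under products and tensor products, by using separate ancillas. They are closed under $(M,M')\mapsto(M+M')/2$, by placing a control qubit between two Hadamard gates. They include $0$, the Pauli operators, and the scalars $i$ and
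$$
t(G)_{PQ}=\langle\Phi|(PGQG^\dagger\otimes I)|\Phi\rangle,
$$
where $|\Phi\rangle$ consists of Bell pairs. The matrices that become encodable after division by a power of two therefore form a ring containing every matrix over $\mathcal R$. Hence $2^{-k}V$ is encodable for some $k\geq1$.

Say that $M$ *has amplitude* $\alpha$ if $Mx=\alpha Vx$ and $M^\dagger Vx=\alpha x$ whenever $V^\dagger Vx=x$. The matrix $2^{-k}V$ has amplitude $2^{-k}$. If $W$ encodes $M$ and $R=(2|0\rangle\langle0|-I)\otimes I$, then $-WRW^\dagger RW$ encodes
$$
M'=3M-4MM^\dagger M.
$$
If $M$ has amplitude $\alpha=2^{-k}$, then $M'$ has amplitude $3\alpha-4\alpha^3$. For $k\geq2$, the matrix
$$
\tfrac34M'-\left(\tfrac14-3\alpha^2\right)M
$$
has amplitude $2\alpha$. It is encodable because it is a convex combination of $M'$, $-M$, and $0$ with dyadic weights.

We double the amplitude until it equals $1/2$, at which point $M'$ has amplitude one. Since $\|Vx\|=\|x\|$, the circuit encoding this last matrix returns its ancillas to $|0\rangle$. ∎

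**Proposition 5 (Matrix criterion).** *A channel $\mathcal N$ is simulable if and only if there are a matrix $V:\mathbb C^a\otimes\mathbb C^d\to\mathbb C^b\otimes\mathbb C^e$ over $\mathcal R$ and a unit vector $\nu\in\mathbb C^d$ such that, for all $\psi$ and $\rho$,*
$$
V^\dagger V(\psi\otimes\nu)=\psi\otimes\nu,\qquad \mathcal N(\rho)=\operatorname{Tr}_{\mathbb C^e}\{V(\rho\otimes\nu\nu^\dagger)V^\dagger\}.\tag{3.1}
$$
*In that case one can take $V^\dagger V=I$. If $\mathcal N$ is unitary and has a simulation with an $m$-qubit resource, one can in addition take $d=2^m$.*

**Proof.** Given (3.1), pad $V$ and $\nu$ with zeros so that $d$ and $e$ are powers of two and $ad=be$. Apply Proposition 4, inject the $T$ gates, and discard everything except $B$.

Conversely, we can purify the resource and include the mixing probabilities in it. We then have a pure resource and a single free circuit. Each step has Kraus operators over $\mathcal R$. For a gate $G$, including a Clifford gate, take the operators $\overline{G_{x0}}\,G$ and use (2.3). The whole circuit thus has finitely many Kraus operators $V_k$ over $\mathcal R$, and we set $V=\sum_kV_k\otimes|k\rangle$.

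A unitary channel is extremal. For it, we can instead keep one circuit from the mixture and one eigenvector of the resource, which proves the last claim. ∎

## 4 Constructing a simulation from linear data

Proposition 5 asks for a solution of quadratic equations over the ring $\mathcal R$. The next proposition separates this task into two linear ones. It suffices to find a map that is invertible over $\mathcal R$ and to check, over the complex numbers, that some inner products on the resource and the environment make it an isometry.

**Proposition 6.** *Let $L:\mathbb C^a\otimes\mathbb C^d\to\mathbb C^b\otimes\mathbb C^e$ be a matrix over $\mathcal R$, and let $\mathcal U\subseteq\mathbb C^d$ be spanned by vectors over $\mathbb F(i)$. Suppose that the following hold.*

1. *There is a matrix $L'$ over $\mathcal R$ with $L'Lx=x$ for all $x\in\mathbb C^a\otimes\mathcal U$.*
2. *For each admissible $\sigma$ there are complex matrices $S_\sigma,E_\sigma>0$ such that $\sigma(L)^\dagger(I\otimes E_\sigma)\sigma(L)$ and $I\otimes S_\sigma$ define the same sesquilinear form on $\mathbb C^a\otimes\sigma(\mathcal U)$.*

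*Let $u\in\mathcal U$ be nonzero, and write $L(\psi\otimes u)=\sum_jA_j\psi\otimes v_j$ with linearly independent $v_j$. Then the channel (2.2) with*
$$
\Gamma_{lj}=\frac{v_l^\dagger E_{\mathrm{id}}v_j}{u^\dagger S_{\mathrm{id}}u}\tag{4.1}
$$
*is a limit of simulable channels with the same Kraus space.*

**Proof.** Let the columns of $N$ be a basis of $\mathcal U$ over $\mathbb F(i)$. Consider the following equation for Hermitian matrices $S$ and $E$:
$$
(I\otimes N)^\dagger\left[L^\dagger(I\otimes E)L-I\otimes S\right](I\otimes N)=0.\tag{4.2}
$$
In real and imaginary parts, this is a homogeneous linear system over $\mathbb F$. An admissible $\sigma$ maps a basis of its solutions to a basis of the real solutions of the conjugated system. By the second hypothesis, $(S_\sigma,E_\sigma)$ solves the conjugated system.

Choose one $\sigma$ for each real embedding of $\mathbb F$, taking the identity for the inclusion. Apply (F2) to the coefficients in a basis of solutions. This gives a solution $(S,E)$ of (4.2) over $\mathbb F(i)$ such that $(\sigma(S),\sigma(E))$ is as close as we wish to $(S_\sigma,E_\sigma)$ for all the chosen $\sigma$ at once. In particular, all admissible conjugates of $S$ and $E$ are positive definite.

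By Lemma 12, after multiplying $S$ and $E$ by a common positive integer,$$
S=C^\dagger C,\qquad E=D^\dagger D,
$$
where $C$ and $D$ are matrices over $\mathcal R$ with left inverses $C'$ and $D'$ over $\mathcal R$. Define
$$
M_1=(I\otimes D)L(I\otimes C'),\qquad M_2=(I\otimes C)L'(I\otimes D').
$$
For $x\in\mathbb C^a\otimes C\mathcal U$, we have $\|M_1x\|=\|x\|$ by (4.2), and $M_2M_1x=x$ by the first hypothesis.

Lemma 13 now gives an all-ones vector $\mathbf 1$ and a matrix $V$ over $\mathcal R$ such that
$$
V(\psi\otimes Cu\otimes\mathbf 1)=\sum_jA_j\psi\otimes Dv_j\otimes\mathbf 1,
$$
and such that $V^\dagger$ maps the right side back to $\psi\otimes Cu\otimes\mathbf 1$. Apply Proposition 5 with $\nu$ proportional to $Cu\otimes\mathbf 1$. The resulting simulable channel has the form (2.2), with coefficients $v_l^\dagger Ev_j/(u^\dagger Su)$. These form a positive definite matrix that is as close as we wish to (4.1). ∎

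## 5 Characterization of simulable channels and gates

### 5.1 Channels with an algebraic Kraus space

**Theorem 7.** *Let $\mathcal N$ be a channel whose Kraus space $\mathcal K$ is spanned by matrices with algebraic entries. Then $\mathcal N$ is simulable if and only if both of the following hold.*

- **(a)** *There are finitely many $A_j\in\mathcal K$ and matrices $B_j$, all with entries integral over $\mathcal O$, such that $\sum_jB_jA_j=I$.*
- **(b)** *For every admissible $\sigma$, the space $\sigma(\mathcal K)$ is the Kraus space of some channel.*

*Condition (b) is necessary even if $\mathcal K$ is not algebraic.*

**Proof.** We begin with necessity. Take an isometry $V=\sum_kV_k\otimes|k\rangle$ and a vector $\nu$ from Proposition 5. The operators $V_k(I\otimes\nu)$ span $\mathcal K$. For admissible $\sigma$, the matrix $\sigma(V)$ is again an isometry. The operators $\sigma(V_k)(I\otimes\sigma(\nu))/\|\sigma(\nu)\|$ therefore define a channel, and they span $\sigma(\mathcal K)$. This proves (b).

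The vectors $u$ with $V_k(I\otimes u)\in\mathcal K$ for all $k$ form a nonzero subspace defined by linear equations with algebraic coefficients. It contains a nonzero vector of algebraic integers. By (F4), we can divide this vector by a generator of the ideal of its entries. We obtain $u$ in the subspace and a vector $w$, both with algebraic integer entries, such that $w^{\mathsf T}u=1$. Then (a) holds with
$$
A_k=V_k(I\otimes u),\qquad B_k=(I\otimes w^{\mathsf T})V_k^\dagger.
$$

We now prove sufficiency. By adding terms with $B_j=0$, we can assume that the $A_j$ in (a) span $\mathcal K$. Let $\mathcal S$ be the ring generated by $\mathcal R$ and the entries of all $A_j$ and $B_j$. By integrality, $\mathcal S$ is generated as an $\mathcal R$-module by finitely many numbers $u_1,\dots,u_d$. Collect them in a vector $u$.

For each $s\in\mathcal S$, choose a matrix $[s]$ over $\mathcal R$ with $[s]u=su$. For a matrix $M$ over $\mathcal S$, let $[M]=\sum_{x,y}|x\rangle\langle y|\otimes[M_{xy}]$. Define
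$$
L=\sum_j[A_j]\otimes|j\rangle,\qquad L'=\sum_j[B_j]\otimes\langle j|.
$$

The $u_k$ span a field of some degree $g$ over $\mathbb F(i)$. Let $\tau$ range over its $g$ embeddings into $\mathbb C$ that fix $\mathbb F(i)$, and let $\mathcal U$ be the span of the vectors $\tau(u)$. These vectors are linearly independent, because distinct field embeddings are. They satisfy the $d-g$ independent $\mathbb F(i)$-linear relations among the $u_k$. Hence $\mathcal U$ is the solution space of these relations, and it is spanned by vectors over $\mathbb F(i)$.

Since $[s]\tau(u)=\tau(s)\tau(u)$, we have
$$
L(\psi\otimes\tau(u))=\sum_j\tau(A_j)\psi\otimes\tau(u)\otimes|j\rangle.\tag{5.1}
$$
Applying $L'$ and using (a) returns $\psi\otimes\tau(u)$. This is the first hypothesis of Proposition 6.

For the second hypothesis, fix an admissible $\sigma$. Equation (5.1) remains true with $\sigma(L)$ and $\sigma\tau$ in place of $L$ and $\tau$. Each $\sigma\tau$ extends to an admissible automorphism by (F1). So (b) provides a matrix $\Gamma^{\sigma\tau}>0$ satisfying (2.2) for the operators $\sigma\tau(A_j)$.

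Choose $S_\sigma$ to make the vectors $\sigma\tau(u)$ orthonormal. Choose $E_\sigma$ to give the independent vectors $\sigma\tau(u)\otimes|j\rangle$ the Gram matrix $\bigoplus_\tau\Gamma^{\sigma\tau}$. The two sesquilinear forms then agree.

When $\sigma$ and $\tau$ are both the identity, we may take $\Gamma^{\sigma\tau}$ to represent any prescribed channel with Kraus space $\mathcal K$. Proposition 6 and Lemma 2 complete the proof. ∎

### 5.2 Unitary gates

For unitaries, no assumption of algebraicity is needed. The following is our main result.

**Theorem 8.** *A unitary $U$ on finitely many qubits is simulable if and only if both of the following hold.*

- **(a)** *Every entry of $t(U)$ is integral over $\mathcal O$.*
- **(b)** *The matrix $\sigma(t(U))$ is real for every admissible $\sigma$.*

*In particular, $U$ is simulable by stabilizer operations if and only if every entry of $t(U)$ is a totally real algebraic integer divided by a power of two.*

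*If a simulation uses an $m$-qubit resource, then the entries of $t(U)$ generate an extension of $\mathbb F$ of degree at most $2^m$.*

**Proof.** Suppose that $U$ has a simulation with an $m$-qubit resource. Proposition 5 gives an isometry $V$ over $\mathcal R$, a vector $\nu\in\mathbb C^{2^m}$, and a vector $\eta$ such that $V(\psi\otimes\nu)=U\psi\otimes\eta$.

We apply the no-programming argument of [NC97] to Galois conjugates. If $\sigma$ and $\tau$ are automorphisms fixing $\mathbb F(i)$, then they fix $V$. Conjugating the last equation and taking inner products gives
$$
\langle\sigma(\nu),\tau(\nu)\rangle\, I=\langle\sigma(\eta),\tau(\eta)\rangle\,\sigma(U)^\dagger\tau(U).
$$
Thus each $\sigma(U)$ is proportional to a unitary, and $\sigma(\nu)\perp\tau(\nu)$ unless $\sigma(U)\propto\tau(U)$.

Since $\sigma(t(U))=t(\sigma(U))$, the matrix $t(U)$ has at most $2^m$ conjugates over $\mathbb F(i)$. By (F1), its entries are algebraic and generate an extension of $\mathbb F(i)$ of degree at most $2^m$. They are real, so their degree over $\mathbb F$ is the same.

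In both directions of the equivalence we can therefore assume that $t(U)$ is algebraic. By (2.3), the Kraus space $\mathbb CU$ is then algebraic, and it remains to compare our conditions with those of Theorem 7. The two conditions (b) agree by the remark after (2.1).

If $A_j=c_jU$ and $\sum_jB_jA_j=I$, then $U^{-1}=\sum_jc_jB_j$, and so
$$
UQU^{-1}=\sum_jA_jQB_j.
$$
Hence condition (a) of Theorem 7 makes $t(U)$ integral. Conversely, if $t(U)$ is integral, take $A_x=\overline{U_{x0}}\,U$ and $B_x=A_x^\dagger$, and use (2.3). ∎

Apart from $T$ states, the resource can be amortized over any number of uses of the gate.

**Corollary 9 (Catalytic simulation).** *Every simulable unitary can be implemented by a free circuit that consumes only $T$ states and uses one further finite state, which it returns unchanged.*

**Proof.** Propositions 4 and 5 give a unitary circuit $W$ with $W(\psi\otimes\nu)=U\psi\otimes\eta$, where ancillas are included in $\nu$ and $\eta$. Placing a controlled Pauli operator $Q$ between $W$ and $W^\dagger$ implements controlled-$U^\dagger QU$ and returns $\nu$.

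Now adjoin $U^{\pm1}$ to $\mathcal G$, and apply Proposition 4 to the isometry $\sum_x\overline{U_{x0}}\,U\otimes|x\rangle$, padded with zeros. Since $t(U^\dagger)=t(U)^{\mathsf T}$, the resulting circuit needs $U$ only through the gates controlled-$U^\dagger QU$. Implement each of them with the same copy of $\nu$. ∎

## 6 A threshold in the Kraus rank

Enough noise removes both obstructions, even when the Kraus space is transcendental.

We use the positivity theorem of Quillen [Qui68], in the matrix form due to Catlin and D'Angelo [CD97, CD99]. Let $\Gamma(w)$ be a Hermitian matrix whose entries are polynomials in the entries of $ww^\dagger$. Suppose that $\Gamma(w)>0$ for every unit vector $w$. Then, for every sufficiently large $k$, there is a matrix $E>0$ such that
$$
\Gamma(w)_{lj}=(|l\rangle\otimes w^{\otimes k})^\dagger E\,(|j\rangle\otimes w^{\otimes k})\qquad\text{for }\|w\|=1.\tag{6.1}
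$$
The usual statement gives $E\geq0$. Applying it to $\Gamma-\varepsilon I$ gives $E>0$.

**Theorem 10.** *Every channel of Kraus rank $r>b(a-1)$ is simulable by stabilizer operations. If $a/b\leq r\leq b(a-1)$, then the channel defined by a Haar-random isometry $\mathbb C^a\to\mathbb C^b\otimes\mathbb C^r$ is almost surely not simulable, for any $\mathcal G$ as in Section 2.*

**Proof.** We first prove the second statement. A nonzero holomorphic polynomial in the entries of a Haar-random unitary vanishes with probability zero. So the entries of the $r$ Kraus operators are almost surely algebraically independent over $\overline{\mathbb Q}$. By (F1), an automorphism $\sigma$ fixing $\overline{\mathbb Q}$ can send them to any other algebraically independent tuple. Such automorphisms are admissible, and such tuples are dense.

We can therefore make $\sigma(\mathcal K)$ arbitrarily close to an $r$-dimensional subspace of $\{K:K|0\rangle=0\}$, which has dimension $b(a-1)$. Then every nonzero $K\in\sigma(\mathcal K)$ satisfies $a\|K|0\rangle\|^2<\operatorname{Tr}\{K^\dagger K\}$. Summing over the Kraus operators of a channel would give $a<a$. Thus condition (b) of Theorem 7 fails.

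For the first statement, take $\mathcal G=\emptyset$ and $r>b(a-1)$. We apply Proposition 6 to all $r$-dimensional Kraus spaces at once. A space with basis $K_1,\dots,K_r$ has the Plücker vector $w=K_1\wedge\dots\wedge K_r$, and we denote the space by $\mathcal K_w$. Over any field, these vectors are the nonzero solutions of the Plücker equations, which are quadrics with integer coefficients. Contracting $w$ with the basis covectors of degree $r-1$ gives matrices $A_j(w)$ that span $\mathcal K_w$. They are linear in $w$, with integer coefficients.

For a large integer $k$, define the integer matrix $L$ by
$$
L(\psi\otimes w\otimes\xi)=\sum_jA_j(w)\psi\otimes|j\rangle\otimes\xi,
$$
where $\xi$ lies in the $k$-fold tensor power of the space containing $w$. Let $\mathcal U$ be the span of $w^{\otimes(k+1)}$ over all Plücker vectors $w$. It is spanned by integer vectors, namely the coefficients of $w^{\otimes(k+1)}$ as a polynomial in $K_1,\dots,K_r$. Every automorphism therefore fixes $L$ and $\mathcal U$.

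*The first hypothesis.* Let $\mathfrak I\subset\mathbb Z[w]$ be the ideal generated by the Plücker quadrics and by the $a\times a$ minors of the matrix obtained by stacking the $A_j(w)$. Over any field, a space of $b\times a$ matrices with a common null vector has dimension at most $b(a-1)$. So $\mathfrak I$ has no nonzero solution over any field.

Each coordinate of $w$ thus lies in every prime ideal containing $\mathfrak I$, and hence in the radical of $\mathfrak I$. For all large $k$, every monomial $\mu$ of degree $k+1$ belongs to $\mathfrak I$. By Cramer's rule, on Plücker vectors we have
$$
\mu(w)\,I=\sum_jB^\mu_j(w)A_j(w),
$$
where the entries of $B^\mu_j$ are homogeneous integer polynomials of degree $k$. Their coefficients form an integer matrix $L'$ with $L'L=I$ on $\mathbb C^a\otimes\mathcal U$.

*The second hypothesis.* For a unit Plücker vector $w$, consider the linear map on Hermitian matrices
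$$
\Theta_w(\Gamma)=\sum_{j,l}\Gamma_{lj}A_l(w)^\dagger A_j(w).
$$
For every nonzero $h\in\mathbb C^a$, the space $\mathcal K_w$ contains a nonzero operator $\phi h^\dagger$, because $r+b>ab$. Hence $\Theta_w$ maps the positive semidefinite cone onto the positive semidefinite cone. In particular, it is surjective. Moreover, $\Theta_w(\Gamma)=I$ has a positive definite solution: add $\varepsilon I$ to a positive semidefinite preimage of $I-\varepsilon\Theta_w(I)$.

Define the correction map
$$
c_w(\Gamma)=\Gamma+\Theta_w^*(\Theta_w\Theta_w^*)^{-1}\big(I-\Theta_w(\Gamma)\big).
$$
It depends continuously on $w$, sends every $\Gamma$ to a solution, and fixes every solution. A positive definite solution at one point therefore extends continuously to a neighborhood.

Fix a channel with Kraus space $\mathcal K_{w_0}$. A partition of unity gives a continuous positive definite solution on the whole Grassmannian that represents this channel at $w_0$. By the Stone–Weierstrass theorem, approximate it uniformly by a Hermitian polynomial $\Gamma_1(w)$ in the entries of $ww^\dagger$. Set
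$$
p(w)=\det(\Theta_w\Theta_w^*),\qquad \Gamma(w)=p(w)\,c_w(\Gamma_1(w)).
$$
Both are polynomials in the entries of $ww^\dagger$. For a good enough approximation, both are positive definite on unit Plücker vectors, and there
$$
\Theta_w(\Gamma(w))=p(w)I.\tag{6.2}
$$
The matrix $\Gamma(w_0)/p(w_0)$ represents a channel as close as we wish to the given one.

Add to $p$ a large multiple of the sum of squared moduli of the Plücker quadrics, and add the same polynomial times $I$ to $\Gamma$. By compactness, this makes both positive definite on the whole unit sphere. It changes nothing on Plücker vectors. For large $k$, equation (6.1) now represents $\Gamma$ by some $E>0$ with $k$ tensor factors, and $p$ by some $S>0$ with $k+1$ factors.

By (6.2) and homogeneity, the expression
$$
(I\otimes w^{\otimes(k+1)})^\dagger\left[L^\dagger(I\otimes E)L-I\otimes S\right](I\otimes w'^{\otimes(k+1)})
$$
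vanishes when the Plücker vectors $w$ and $w'$ are equal. It is a polynomial in $\overline{K_1},\dots,\overline{K_r}$ and $K_1',\dots,K_r'$, so it vanishes identically by polarization. This is the second hypothesis.

Apply Proposition 6 with $u=w_0^{\otimes(k+1)}$ and $v_j=|j\rangle\otimes w_0^{\otimes k}$. The matrix (4.1) is $\Gamma(w_0)/p(w_0)$. Lemma 2 completes the proof. ∎

## 7 Particular gates and channels

In this section $\mathcal G=\emptyset$ unless stated otherwise.

**Rotations.** Let $Z_\theta=\operatorname{diag}(1,e^{i\theta})$. The nontrivial entries of its transfer matrix are $\cos\theta$ and $\pm\sin\theta$. By Theorem 8, it is simulable if and only if $\cos\theta$ is integral over $\mathbb Z[1/2]$ and has all its conjugates in $[-1,1]$.

The two conditions are independent. The value $\cos\theta=\sqrt2-1$ fails only the second. The value $\cos\theta=-3/5$, which belongs to the gate $(I+2iZ)/\sqrt5$, fails only the first. This gate has repeat-until-success circuits [PS14], and the theorem shows that no magic states can make them stop within a fixed number of steps.

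For $\theta=2\pi/2^k$ with $k\geq2$, the transfer matrix generates a field of degree $2^{k-2}$. Every resource state therefore has at least $k-2$ qubits. The usual recursive injection uses exactly $k-2$, so it is optimal among all resource states, including entangled ones.

**Conversions between gates.** Let $\mathcal G=\{Z_{\pm\theta}\}$, where $\cos\theta=s/q$ in lowest terms. The simulable gates are then exactly those whose transfer matrices are totally real and integral over $\mathbb Z[1/2q]$. A second rotation with rational cosine is simulable if and only if every odd prime in its denominator divides $q$.

Similarly, the Fourier transform of order $N$, extended by the identity to a qubit register, is simulable if and only if every odd prime factor of $N$ divides $q$. Indeed, its entries lie in a cyclotomic field and are integral over $\mathbb Z[1/N]$, and $1/N$ is one of the products in (2.3). With stabilizer operations alone, $N$ must be a power of two.

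**Amplitude damping.** For a damping probability $0<p<1$, the Kraus space is spanned by $\operatorname{diag}(1,z)$ and $|0\rangle\langle1|$, with $z=\sqrt{1-p}$. For complex $z$, this is the Kraus space of a channel exactly when $|z|<1$. Condition (b) of Theorem 7 therefore forces $z$ to be algebraic, with all its conjugates in the open unit disk.

If condition (a) holds, write $A_j=\alpha_j\operatorname{diag}(1,z)+\beta_j|0\rangle\langle1|$. Then $\sum_j(B_j)_{00}\,\alpha_j=1$, so $z=\sum_j(B_j)_{00}(A_j)_{11}$ is integral. Conversely, for integral $z$ we can pair the two spanning matrices with $B_1=|0\rangle\langle0|$ and $B_2=|1\rangle\langle0|$.

The channel is thus simulable if and only if $1-p$ is integral over $\mathbb Z[1/2]$ and all its conjugates have modulus less than one. A rational $p$ must be dyadic. In contrast, the mixture of amplitude damping and depolarizing noise studied in [KW18] has Kraus rank four for every $0<p<1$, so it is always simulable.

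## 8 Completely stabilizer-preserving channels

A channel is *completely stabilizer preserving* (CSP) if its Choi state is a mixture of stabilizer states [SC19]. These channels include the stabilizer operations. They are closed under composition, tensor products, mixing, and conditioning on measurement outcomes. Call a channel *CSP-simulable* if Definition 1 holds with a CSP channel $\mathcal F$. This notion plays the role that PPT simulation has in [KW18].

Let $\mathcal G_{\mathbb Q}$ be the set of real orthogonal gates with rational entries. Its ring is $\mathcal O=\mathbb Q$, because the reflection in a vector with $p$ entries equal to one and the rest zero has an entry $-2/p$.

**Theorem 11.** *A channel is CSP-simulable if and only if it is simulable with $\mathcal G=\mathcal G_{\mathbb Q}$. In particular, a unitary $U$ is CSP-simulable if and only if the entries of $t(U)$ are totally real algebraic numbers. Some CSP channel is not simulable by stabilizer operations.*

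**Proof.** Scale each stabilizer vector $s$ to have entries in $\{0,\pm1,\pm i\}$. A CSP channel has Choi operator $\sum_sp_s\,ss^\dagger$ with $p_s\geq0$. Trace preservation confines $(p_s)$ to a polytope with rational vertices. Positive rationals are sums of rational squares, so each vertex gives a channel with Kraus operators over $\mathbb Q(i)$. By Proposition 5, every CSP channel is simulable with $\mathcal G_{\mathbb Q}$.

For the converse, we must show that every $O\in\mathcal G_{\mathbb Q}$ is CSP-simulable. By teleportation, it suffices to measure in the basis $(O^{\mathsf T}X^\alpha Z^\beta\otimes I)|\Phi\rangle$. Rescale this basis to orthogonal vectors $\phi_1,\dots,\phi_k$ with even integer entries and a common length $\ell\geq2k$. Choose a power of two $N$ with $\ell\leq N\leq2\ell$, so that $kN\leq\ell^2$.

Let $\phi_0=0$. Draw each label $j\in\{1,\dots,k\}$ with probability $N/\ell^2$, and draw $j=0$ otherwise. Given $j$, choose signs $\varepsilon_{xy}$, for $x\leq k$ and $y\leq N$, uniformly subject to
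$$
\sum_y\varepsilon_{xy}=\phi_j(x)\qquad\text{for every }x.
$$
The conditional correlation of two distinct signs in row $x$ is $(\phi_j(x)^2-N)/(N(N-1))$. For different rows $x$ and $x'$, it is $\phi_j(x)\phi_j(x')/N^2$. Since $\mathbb E\,\phi_j\phi_j^{\mathsf T}=NI$, both average to zero.

Let $e_{xy}\in\{0,1\}^{kN}$ denote the strings of weight one. Choose a polynomial $f$ of degree at most two over the binary field as follows. Its constant and quadratic coefficients are independent and uniform, and its linear coefficients are fixed by $(-1)^{f(e_{xy})}=\varepsilon_{xy}$. Then $|f\rangle=\sum_z(-1)^{f(z)}|z\rangle$ is a stabilizer vector, and
$$
\mathbb E\,|f\rangle\langle f|=I.
$$
To check this, consider an off-diagonal entry. If either string has weight at least two, the quadratic coefficients average it to zero. The constant coefficient does so for the pair $0,e_{xy}$. For two strings of weight one, we have just computed that the average is zero.

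We have thus defined a measurement whose elements are multiples of stabilizer states. The channel that performs it and reports $j$ is CSP. Precede it by the encoding $|x\rangle\mapsto N^{-1/2}\sum_y|e_{xy}\rangle$, which is a Clifford+$T$ circuit. The adjoint of this encoding maps $|f\rangle$ to $N^{-1/2}\phi_j$. The combined measurement therefore has the elements $\phi_j\phi_j^{\mathsf T}/\ell^2$, as required.

The statement about unitaries follows from Theorem 8. Finally, $Z_\theta$ with $\cos\theta=3/5$ is CSP-simulable but is not simulable by stabilizer operations. Hence the CSP channel in its simulation is not simulable by them either. ∎

## 9 Conclusion

We characterized the unitaries, and the channels with algebraic Kraus space, that are exactly simulable from a finite resource state by stabilizer operations together with a finite, inverse-closed set of algebraic gates. Denominators and Galois conjugates are the only obstructions. Completely stabilizer-preserving channels remove the first, and Kraus rank above $b(a-1)$ removes both.

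Several questions remain. We have not classified all non-unitary channels of rank at most $b(a-1)$ whose Kraus spaces are transcendental, nor treated transcendental free gates or qudits. Our constructions are not optimized, and the smallest resource for a general simulable gate is unknown. For a gate that is not simulable, it would be interesting to know how quickly the resource must grow as the allowed error tends to zero.

## Appendix A: Supplementary lemmas for the construction

**Lemma 12.** *Let $S$ be a Hermitian matrix over $\mathbb F(i)$ with $\sigma(S)>0$ for every admissible $\sigma$. Then $NS=C^\dagger C$ for some positive integer $N$ and some matrix $C$ over $\mathcal R$ that has a left inverse over $\mathcal R$. The same holds for every positive multiple of $N$.*

**Proof.** There are finitely many matrices $\sigma(S)$, so we can choose an integer $m$ with $\sigma(mS-I)>0$ for all admissible $\sigma$. Gaussian elimination writes $mS-I=\sum_k\lambda_kv_kv_k^\dagger$ over $\mathbb F(i)$. The $\lambda_k\in\mathbb F$ are ratios of leading principal minors, so they are positive in every real embedding. By (F3), $mS-I=M^\dagger M$ for some $M$ over $\mathbb F(i)$.

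Choose a positive integer $h$ such that $hM$ has entries in $\mathcal R$. Let $C$ consist of $hM$ stacked on $h^2$ copies of $I$. Then $C^\dagger C=h^2mS$, and selecting one identity block gives a left inverse. Stacking copies of $C$ proves the last claim. ∎

The next lemma turns an inverse over $\mathcal R$ into an adjoint, at the price of an additional uniform superposition in the resource.

**Lemma 13.** *Let $M_1$ and $M_2$ be matrices over $\mathcal R$, and let $\mathcal X$ be a complex subspace spanned by vectors over $\mathbb F(i)$. Suppose that $\|M_1x\|=\|x\|$ and $M_2M_1x=x$ for all $x\in\mathcal X$. Then there are a positive integer $q$ and a matrix $V$ over $\mathcal R$ such that, for all $x\in\mathcal X$,*
$$
V(x\otimes\mathbf 1)=M_1x\otimes\mathbf 1,\qquad V^\dagger(M_1x\otimes\mathbf 1)=x\otimes\mathbf 1,
$$
*where $\mathbf 1=(1,\dots,1)^{\mathsf T}\in\mathbb Z^q$.*

**Proof.** The orthogonal projector $\Pi$ onto $\mathcal X$ has entries in $\mathbb F(i)$. Set $R=M_1\Pi$, so that $R^\dagger R=\Pi$, and define
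$$
\Delta=M_2^\dagger\Pi+RR^\dagger M_1-R.
$$
For $x\in\mathcal X$ and $y=M_1x$, we have $Rx=y$ and $R^\dagger y=M_2y=x$. It follows that
$$
\Delta x=M_2^\dagger x,\qquad \Delta^\dagger y=M_1^\dagger y.
$$

Choose $q$ such that $q\Delta$ has entries in $\mathcal R$. Let $f$ be the first standard basis vector of $\mathbb Z^q$, and set
$$
V=M_1\otimes\mathbf 1f^{\mathsf T}+M_2^\dagger\otimes f\mathbf 1^{\mathsf T}-q\Delta\otimes ff^{\mathsf T}.
$$
Using $f^{\mathsf T}\mathbf 1=1$ and $\mathbf 1^{\mathsf T}\mathbf 1=q$, we obtain
$$
\begin{aligned}
V(x\otimes\mathbf 1)&=y\otimes\mathbf 1+q(M_2^\dagger x-\Delta x)\otimes f=y\otimes\mathbf 1,\\
V^\dagger(y\otimes\mathbf 1)&=x\otimes\mathbf 1+q(M_1^\dagger y-\Delta^\dagger y)\otimes f=x\otimes\mathbf 1.
\end{aligned}
$$
∎
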